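# Multi-Task Learning with Heterogeneous Supports: A Short Proof of Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse Multi-Task Learning (MTL) estimator of Behdin, Loewinger, Kishida, Parmigiani and Mazumder, which fits several best subset regressions together and penalizes disagreement among their supports. Their main theorem bounds the number of missed variables jointly with the heterogeneity of the estimated supports, even when some tasks have very few samples. We give a short, self-contained proof. From any candidate fit, one orthogonal projection produces a competing fit on the true support. If the candidate misses $m$ true variables, the two fits differ only in a subspace of dimension at most $2m$ determined by the two supports. Completing a square then leaves two central $\chi^2$ variables, one for the noise and one for the signal, and a union bound finishes the proof. We obtain the full theorem with explicit constants and a smaller failure probability. The same inequality gives the accompanying prediction bound and the guarantees for approximate solutions.

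## 1 Introduction

Related regression problems often depend on nearly the same covariates, even when their coefficients differ in size and sign. A task with little data may then learn its support from the other tasks. Given $K\ge2$ tasks with designs $\mathbb X_k\in\mathbb R^{n_k\times p}$ and outcomes $y_k\in\mathbb R^{n_k}$, Behdin et al. (2022) proposed an estimator that shares information in this way. They proved a prediction bound (their Theorem 1) and a support recovery theorem (their Theorem 2). The second quantifies the benefit of sharing and is the main subject of this paper, although we prove both. We begin with the existing arguments, for one task and then for several.

### 1.1 Best Subset Selection

Let $y=\mu+\epsilon$, where $\mu=\mathbb X\beta^*$ and $\beta^*$ has support $S^*$. Let $P_S$ be the orthogonal projection onto the span of the columns indexed by $S$. The residual sums of squares on $S$ and on $S^*$ differ by

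$$
\|(I-P_S)\mu\|^2+2\epsilon^T(I-P_S)\mu-\epsilon^T(P_S-P_{S^*})\epsilon. \tag{1}
$$

To prove support recovery, one needs the noise in (1) to cost $O(\sigma^2\log p)$ per *missed* variable. The usual prediction bound only gives this cost per *selected* variable.

There are several ways to obtain the finer estimate. Wainwright (2009, preprint version) conditions on the noise, applies non-central $\chi^2$ tail bounds, and treats the last term of (1) separately. Rahnama Rad (2011) computes the moment generating function of the whole indefinite quadratic form and bounds it through the eigenvalues of $P_S-P_{S^*}$. For fixed designs, Guo, Zhu and Fan (2020) measure the first term by a Schur complement of the sample covariance. Roy, Tewari and Zhu (2023) refine their result with a separate complexity measure for each noise term. Gao and Aragam (2025) identify the optimal sample complexity for correlated Gaussian designs.

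### 1.2 Multi-task Learning

Support recovery across tasks has been studied for convex penalties; see, for example, Kolar, Lafferty and Wasserman (2011) and Jalali, Ravikumar and Sanghavi (2011). The penalty of Behdin et al. (2022) acts directly on the supports. Their theorem does not follow from single-task consistency, because some tasks may be too small to identify their own supports. It requires a lower bound on how much a large task loses by using a wrong support, and an upper bound on how much a small task can gain.

Their proof uses one family of events for each term of (1). The first is handled by operator-norm concentration of sample covariance matrices, Weyl's inequality and an eigenvalue bound for Schur complements. The other two rest on lemmas of Behdin and Mazumder (2021). We know of no other proof of the multi-task theorem.

### 1.3 Outline of the argument and contributions

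We do not use the expansion (1). Given a fit $f$ on $S$, we compare it with

$$
g=\mu+P_{S\cap S^*}(f-\mu). \tag{2}
$$

This is a fit on $S^*$ that copies the error of $f$ along the shared columns, so this part of the error cancels when the two losses are subtracted. If $S$ misses $m$ true variables, then $f-g$ lies in the range of $P_{S\cup S^*}-P_{S\cap S^*}$, which has dimension at most $2m$. The noise matters only through its projection on that range. Table 1 shows which estimates this removes.

| Proof | Noise | Design |
|---|---|---|
| Behdin et al. | Separate lemmas for a linear form and an indefinite quadratic form | Matrix concentration, Weyl's inequality, Schur complements |
| Wainwright (one task) | Bounds for a difference of projections and for the residual norm | Non-central $\chi^2$ tail |
| Rahnama Rad (one task) | Gaussian integral of a non-central indefinite form, spectrum of $P_S-P_{S^*}$ | Central $\chi^2$, identity covariance |
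| This paper | One central $\chi^2$ | One central $\chi^2$ |

*Table 1: What each proof estimates for a candidate support.*

Several ingredients are borrowed. Completing the square is the standard route to prediction bounds (Rigollet and Hütter, 2023, Chapter 2). Comparison with a fit on the true support is also standard, usually with the oracle least squares fit (Zhang and Zhang, 2012). Projecting out shared regressors goes back to Frisch and Waugh (1933), and the projections $P_S-P_{S\cap S^*}$ are central in Roy et al. (2023). The exact $\chi^2$ law of the signal term is used by Rahnama Rad (2011), and its scale under correlated designs is the conditional variance in Gao and Aragam (2025). Grouping supports by $m$ follows Wainwright (2009), and the final summation over tasks follows Behdin et al. (2022). What we add is the use of (2) to reduce the noise to a single central $\chi^2$ variable.

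The paper makes three contributions. **(1)** We prove the support recovery theorem from orthogonal projections and the $\chi^2$ moment generating function. **(2)** We obtain the prediction bound and the results for approximate solutions from the same inequality. **(3)** We show that the upper bound on the covariance, and the eigenvalue factor in the sample size requirement, can be dropped.

## 2 Methods

**Notation:** We write $[p]=\{1,\dots,p\}$ and use $\|\cdot\|$ for the Euclidean norm. Throughout, $K\ge2$, $p\ge2$ and $1\le s\le p$. The vectors $\beta_k\in\mathbb R^p$ and $z_k\in\{0,1\}^p$ are the columns of $\mathbb B$ and $Z$, and $\bar\beta$ and $\bar z$ are their averages over $k\in[K]$. We put $S(z)=\{j:z_j=1\}$. A vector is *supported on* $S$ if it vanishes outside $S$.

For a given design, $V_S$ is the span of the columns indexed by $S$, and $P_S$ is the orthogonal projection onto $V_S$, with $P_\emptyset=0$. The columns need not be linearly independent.

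### 2.1 The Estimator

Let

$$
h(Z)=\sum_{k=1}^K\|z_k-\bar z\|^2,\qquad
\operatorname{Pen}(\mathbb B,Z)=\alpha\|\mathbb B\|_F^2+\lambda\sum_{k=1}^K\|\beta_k-\bar\beta\|^2+\delta h(Z),
$$

where $\alpha,\lambda,\delta\ge0$. The estimator of Behdin et al. (2022) solves

$$
\begin{aligned}
\min_{\mathbb B,Z}\quad&\sum_{k=1}^K\frac1{n_k}\|y_k-\mathbb X_k\beta_k\|^2+\operatorname{Pen}(\mathbb B,Z)\\
\text{s.t.}\quad&z_k\in\{0,1\}^p,\quad |S(z_k)|\le s,\quad \beta_k\text{ is supported on }S(z_k),\quad k\in[K].
\end{aligned} \tag{3}
$$

They also minimize over $\bar\beta$ and $\bar z$. This is equivalent, since the averages are minimizers.

## 3 Statistical Theory

This section states the results. All proofs are in Appendix A.

**Model Setup:** The rows of $\mathbb X_k$ are independent $\mathcal N(0,\Sigma^{(k)})$ vectors, with $\Sigma^{(k)}$ positive definite. We observe

$$
y_k=\mathbb X_k\beta_k^*+r_k+\epsilon_k,
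$$

where $\epsilon_k\sim\mathcal N(0,\sigma_k^2I)$ is independent of $\mathbb X_k$. Here $\mathbb X_k\beta_k^*$ is a best $s$-sparse approximation to the noiseless response, which is a function of $\mathbb X_k$, and $r_k$ is the approximation error. The support $S_k^*$ of $\beta_k^*$ has exactly $s$ elements and indicator vector $z_k^*$. Different tasks may be arbitrarily dependent.

**Definition 1.** For $Z\in\{0,1\}^{p\times K}$, let $a_j=\sum_kz_{k,j}$ and

$$
S_{\rm all}(Z)=\{j:a_j\ge1\},\qquad S_{\rm common}(Z)=\{j:a_j=K\},\qquad H(Z)=|S_{\rm all}(Z)\setminus S_{\rm common}(Z)|.
$$

The matrix $Z$ is *regular* if $a_j\in\{0,1,K\}$ for every $j$.

### 3.1 The Prediction Bound

**Theorem 1** (Behdin et al., 2022, Theorem 1). *Let $p\ge2s$. With probability at least $1-K\exp(-10s\log(p/s))$, every optimal solution $(\hat{\mathbb B},\hat Z)$ of (3) satisfies*

$$
\sum_{k=1}^K\frac{\|\mathbb X_k(\hat\beta_k-\beta_k^*)\|^2}{2n_k}+\operatorname{Pen}(\hat{\mathbb B},\hat Z)
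\le\sum_{k=1}^K\frac{224\,\sigma_k^2s\log(p/s)+4\|r_k\|^2}{n_k}+\operatorname{Pen}(\mathbb B^*,Z^*). \tag{4}
$$

**Remark 1.** The condition $p\ge2s$ is implicit in the original proof, which enumerates subsets of $[p]$ of size $2s$. Without it, our proof gives (4) with $32+176\log(p/s)$ in place of $224\log(p/s)$. For this theorem our argument is the textbook one, with a $\chi^2$ tail replacing the covering argument.

### 3.2 Support Recovery

As in Behdin et al. (2022), we now take the model to be linear and sparse, so that each $\beta_k^*$ is a fixed vector and $r_k=0$. We set $\alpha=\lambda=0$ and $\delta>0$. Their hypotheses are the following, with the constant in the second made explicit.

**Assumptions.**

1. For every $k$, we have $\|\Sigma^{(k)}\|_{\rm op}\le1$ and $\phi_k:=\min_{1\le|S|\le2s}\lambda_{\min}(\Sigma^{(k)}_{S,S})>0$.
2. The set $\mathcal J=\{k:n_k\ge cs\log p/\phi_k^2\}$ is nonempty, where $c\ge1200$ is a constant.
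3. For each $k\in\mathcal J$ there is an $\eta_k>0$ such that $|\beta_{k,j}^*|^2\ge\eta_k\log p/(\phi_kn_k)$ for all $j\in S_k^*$.
4. The smallest sample size $\underline n=\min_kn_k$ satisfies $\underline n=c_n\max_kn_k$, with $0<c_n\le1$.

**Theorem 2** (Behdin et al., 2022, Theorem 2). *Let Assumptions 1–4 hold and let $Z^*$ be regular. With probability at least $1-2Kp^{-8}$, every optimal solution $(\hat{\mathbb B},\hat Z)$ of (3) satisfies*

$$
H(Z^*)\ge\frac{H(\hat Z)}K+\frac{\log p}{\delta\underline n}\sum_{k=1}^K|\tilde S_k|\Big[0.4\,c_n\eta_k\mathbf 1(k\in\mathcal J)-100\,\sigma_k^2\Big], \tag{5}
$$

*where $\tilde S_k=S_k^*\setminus S(\hat z_k)$ is the set of variables missed in task $k$.*

The original statement has an unspecified absolute constant in place of $100$ and holds with probability at least $1-6s^2Kp^{-8}$.

**Remark 2.** The proof uses $\|\Sigma^{(k)}\|_{\rm op}\le1$ and Assumption 2 only to obtain $n_k\ge1200\,s\log p$ for $k\in\mathcal J$. Hence the norm bound can be dropped, and $\mathcal J$ can be any set of tasks that have this many samples and satisfy Assumption 3. The proof also gives $(K-1)H(\hat Z)/K$ in place of $H(\hat Z)/K$.

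When the true supports agree, the tasks in $\mathcal J$ can identify the support for all the others. The following is Corollary 4 of Behdin et al. (2022), with a factor $K$ removed from the requirement on $\delta$.

**Corollary 1.** *In the setting of Theorem 2, let $p\ge2s$ and $z_1^*=\dots=z_K^*$. Suppose that*

$$
\delta>448\sum_{k=1}^K\frac{\sigma_k^2s\log(p/s)}{n_k}\qquad\text{and}\qquad c_n\sum_{k\in\mathcal J}\eta_k>250\sum_{k=1}^K\sigma_k^2 .
$$

*Then $\hat Z=Z^*$ on the intersection of the events of Theorems 1 and 2.*

### 3.3 Approximate Solutions

Each proof uses optimality once, in a comparison with one feasible point. An optimization error therefore passes directly into the bounds. This gives Propositions 1 and 2 of Behdin et al. (2022).

**Proposition 1.** *Let $(\hat{\mathbb B},\hat Z)$ be any feasible point of (3) whose objective is within $\tau\ge0$ of the optimum. Under the hypotheses of Theorem 1 and on its event, (4) holds with $\tau$ added to the right side. Under the hypotheses of Theorem 2 and on its event, (5) holds with $\tau/\delta$ subtracted from the right side.*

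## 4 Discussion

Both theorems come from the competitor $\mu+P_A(f-\mu)$. The choice $A=\emptyset$ gives the prediction bound, and the choice $A=S\cap S^*$ gives support recovery. The form of the penalty $h$ matters only in the last step, so inequality (A.6) below holds for any penalty that depends on the supports alone. Like the original result, Theorem 2 requires $\alpha=\lambda=0$. We have not optimized the constants.

## A Proofs of the Results

### A.1 Two Lemmas

The first lemma is deterministic and holds for any design.

**Lemma A.1.** *Let $A\subseteq S\cap S^*$, $\mu\in V_{S^*}$, $f\in V_S$ and $y\in\mathbb R^n$. Put $g=\mu+P_A(f-\mu)\in V_{S^*}$ and $\Pi=P_{S\cup S^*}-P_A$. Then*

$$
\|y-f\|^2-\|y-g\|^2\ge\tfrac12\|f-g\|^2-2\|\Pi(y-\mu)\|^2
\qquad\text{and}\qquad
\|f-g\|\ge\|(I-P_S)\mu\|.
$$

**Proof.** The matrix $\Pi$ is the orthogonal projection onto $V_{S\cup S^*}\cap V_A^\perp$. Let $w=f-g$. Since $f-\mu\in V_{S\cup S^*}$, we have $w=(I-P_A)(f-\mu)=\Pi(f-\mu)$. Hence

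$$
\begin{aligned}
\|y-f\|^2-\|y-g\|^2&=\|w\|^2-2w^T(y-g)\\
&\overset{(a)}=\|w\|^2-2w^T\Pi(y-\mu)\\
&\overset{(b)}\ge\tfrac12\|w\|^2-2\|\Pi(y-\mu)\|^2,
\end{aligned}
$$

where $(a)$ uses $w=\Pi w$ and $\Pi(g-\mu)=0$, and $(b)$ is the inequality $\tfrac12\|w-2\Pi(y-\mu)\|^2\ge0$. Finally, $\mu+w=f-P_A(f-\mu)$ belongs to $V_S$, so $\|w\|$ is at least the distance from $\mu$ to $V_S$. ∎

The second lemma is the usual Chernoff bound.

**Lemma A.2.** *If $Q\sim\chi_d^2$ with $d\ge0$, and $x\ge0$, then*

$$
\mathbb P(Q>2d+4x)\le e^{-x}\qquad\text{and}\qquad\mathbb P(Q<0.9d-10x)\le e^{-x}.
$$

**Proof.** We have $\mathbb Ee^{tQ}=(1-2t)^{-d/2}$ for $t<1/2$. Markov's inequality with $t=1/4$ and $t=-1/10$ bounds the two probabilities by $(2/e)^{d/2}e^{-x}$ and $(e^{0.18}/1.2)^{d/2}e^{-x}$. Both bases are less than one. ∎

### A.2 Proof of Theorem 1

Fix a task, omit its index, and condition on $\mathbb X$. There are at most $(ep/s)^s$ sets $S$ of size $s$. For each of them, $\|P_{S\cup S^*}\epsilon\|^2\sim\sigma^2\chi_d^2$ with $d\le2s$. Apply Lemma A.2 with $x=s+11s\log(p/s)$. Outside an event of probability at most $\exp(-10s\log(p/s))$, all these sets satisfy

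$$
\|P_{S\cup S^*}\epsilon\|^2\le\sigma^2\big(8s+44s\log(p/s)\big)\le56\,\sigma^2s\log(p/s),
$$

where we used $\log(p/s)\ge\log2>2/3$.

Choose such an $S$ containing the support of $\hat\beta$. Apply Lemma A.1 with $A=\emptyset$, $f=\mathbb X\hat\beta$ and $\mu=\mathbb X\beta^*$. Then $g=\mu$ and $2\|\Pi(r+\epsilon)\|^2\le4\|r\|^2+4\|P_{S\cup S^*}\epsilon\|^2$, so

$$
\|y-\mathbb X\hat\beta\|^2-\|y-\mathbb X\beta^*\|^2\ge\tfrac12\|\mathbb X(\hat\beta-\beta^*)\|^2-4\|r\|^2-224\,\sigma^2s\log(p/s). \tag{A.1}
$$

With the stated probability, this holds for every task. Divide by $n_k$ and sum over $k$. Since $(\mathbb B^*,Z^*)$ is feasible, optimality bounds the sum of the left sides by $\operatorname{Pen}(\mathbb B^*,Z^*)-\operatorname{Pen}(\hat{\mathbb B},\hat Z)$. This is (4). ∎

### A.3 Proof of Theorem 2

Fix a task, omit its index, and write $\mu=\mathbb X\beta^*$. Fix a set $S\ne S^*$ with $|S|\le s$, and let $m=|S^*\setminus S|$. Since $|S^*|=s$, we have $1\le m\le s$ and $|S\triangle S^*|\le2m$. We use Lemma A.2 twice, with $x=11m\log p$.

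**Noise.** The projection $\Pi=P_{S\cup S^*}-P_{S\cap S^*}$ depends only on $\mathbb X$ and has rank $d\le|S\triangle S^*|\le2m$. Given $\mathbb X$, we have $\|\Pi\epsilon\|^2\sim\sigma^2\chi_d^2$. As $\log p>2/3$, with probability at least $1-p^{-11m}$,

$$
\|\Pi\epsilon\|^2\le\sigma^2(4m+44m\log p)\le50\,\sigma^2m\log p. \tag{A.2}
$$

**Signal.** Suppose the task belongs to $\mathcal J$. Since $\phi\le\|\Sigma\|_{\rm op}\le1$, we have $n\ge1200\,s\log p$. Let $b$ minimize $(\beta^*-b)^T\Sigma(\beta^*-b)$ over vectors supported on $S$, and let $\Delta$ be the minimum. The vector $\beta^*-b$ has at most $2s$ nonzero entries and agrees with $\beta^*$ on $S^*\setminus S$. By Assumptions 1 and 3,

$$
\Delta\ge\phi\sum_{j\in S^*\setminus S}|\beta_j^*|^2\ge\frac{\eta m\log p}n .
$$

Let $u=\mathbb X(\beta^*-b)\sim\mathcal N(0,\Delta I)$. The normal equations $[\Sigma(\beta^*-b)]_S=0$ say that $u$ is uncorrelated with the columns indexed by $S$. By joint normality, it is independent of them. Given these columns,

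$$
\|(I-P_S)\mu\|^2=\|(I-P_S)u\|^2\sim\Delta\chi_{d'}^2,\qquad d'\ge n-s .
$$

Also, $0.9s+110m\log p\le112\,s\log p\le0.1n$. Thus, with probability at least $1-p^{-11m}$,

$$
\|(I-P_S)\mu\|^2\ge\Delta\big(0.9(n-s)-110m\log p\big)\ge0.8\,n\Delta\ge0.8\,\eta m\log p. \tag{A.3}
$$

**Union bound.** The set $S$ is determined by $S\triangle S^*$, which can be listed, with repetitions, as a $2m$-tuple in $[p]$. So at most $p^{2m}$ sets have a given value of $m$. Outside an event of probability at most

$$
2K\sum_{m\ge1}p^{2m}p^{-11m}=\frac{2K}{p^9-1}\le2Kp^{-8},
$$

(A.2) holds for all tasks and all $S$, and (A.3) holds for all tasks in $\mathcal J$ and all $S$. Assume from now on that these bounds hold.

**Comparison.** For task $k$, apply Lemma A.1 with $S=S(\hat z_k)$, $A=S\cap S_k^*$ and $f=\mathbb X_k\hat\beta_k$. Write $g=\mathbb X_k\beta_k^\circ$ with $\beta_k^\circ$ supported on $S_k^*$. By (A.2) and (A.3),

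$$
\|y_k-\mathbb X_k\hat\beta_k\|^2-\|y_k-\mathbb X_k\beta_k^\circ\|^2\ge|\tilde S_k|\log p\,\Big[0.4\,\eta_k\mathbf 1(k\in\mathcal J)-100\,\sigma_k^2\Big]. \tag{A.4}
$$

For $k\notin\mathcal J$ we have simply dropped the term $\frac12\|f-g\|^2$. If $S=S_k^*$, then (A.4) holds with $\beta_k^\circ=\hat\beta_k$, both sides being zero.

The point $(\mathbb B^\circ,Z^*)$ is feasible and $\alpha=\lambda=0$, so optimality gives

$$
\delta h(Z^*)-\delta h(\hat Z)\ge\sum_{k=1}^K\frac{\|y_k-\mathbb X_k\hat\beta_k\|^2-\|y_k-\mathbb X_k\beta_k^\circ\|^2}{n_k}. \tag{A.5}
$$

Together with (A.4), this yields

$$
h(Z^*)\ge h(\hat Z)+\frac{\log p}\delta\sum_{k=1}^K\frac{|\tilde S_k|}{n_k}\Big[0.4\,\eta_k\mathbf 1(k\in\mathcal J)-100\,\sigma_k^2\Big]. \tag{A.6}
$$

A variable selected by exactly $a$ tasks contributes $a(K-a)/K$ to $h$. This is zero for $a\in\{0,K\}$. Otherwise it is at least $(K-1)/K$, with equality for $a=1$. Since $Z^*$ is regular,

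$$
h(Z^*)=\frac{K-1}KH(Z^*)\le H(Z^*),\qquad h(\hat Z)\ge\frac{K-1}KH(\hat Z)\ge\frac{H(\hat Z)}K. \tag{A.7}
$$

Substitute (A.7) into (A.6). Using $1/n_k\ge c_n/\underline n$ in the signal terms and $1/n_k\le1/\underline n$ in the noise terms gives (5). ∎

### A.4 Proof of Corollary 1

Here $h(Z^*)=0$. By (A.7), (4) and the condition on $\delta$,

$$
\frac\delta2H(\hat Z)\le\delta h(\hat Z)\le224\sum_{k=1}^K\frac{\sigma_k^2s\log(p/s)}{n_k}<\frac\delta2 .
$$

Hence $H(\hat Z)=0$. All estimated supports therefore coincide and miss the same number $m$ of variables. By (5),

$$
0\ge m\Big[0.4\,c_n\sum_{k\in\mathcal J}\eta_k-100\sum_{k=1}^K\sigma_k^2\Big].
$$

The bracket is positive, so $m=0$. As $|S(\hat z_k)|\le s=|S_k^*|$, we conclude that $\hat Z=Z^*$. ∎

### A.5 Proof of Proposition 1

On their respective events, (A.1) and (A.4) hold for every feasible point. Optimality was used only in the comparison following (A.1) and in (A.5). For a point within $\tau$ of the optimum, each of these comparisons holds with slack $\tau$. The remaining steps are unchanged. ∎

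### A.6 Coefficients That Depend on the Design

In the linear model of Section 3.2, the vectors $\beta_k^*$ are fixed. Theorem 2 remains true, with $c\ge4000$, if $\beta_k^*$ is allowed to be a function of $\mathbb X_k$. The bound (A.2) and its union bound hold conditionally on the design, so only (A.3) needs another justification.

For this extension we use the following bound (Davidson and Szarek, 2001, Theorem II.13). If $G$ is an $n\times d$ matrix of independent standard normal entries, with $d\le n$, then its smallest singular value is at least $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$, for every $t\ge0$.

Fix a task in $\mathcal J$, and let $\mathbb X_T$ consist of the columns indexed by $T$. Apply the bound to $\mathbb X_T\Sigma_{T,T}^{-1/2}$, with $t^2=22s\log p$, for each of the at most $p^{2s}$ nonempty sets $T$ with $|T|\le2s$. Since $n\ge4000\,s\log p$, we have $\sqrt{2s}+t\le0.102\sqrt n$. Outside an event of probability at most $p^{-9s}\le p^{-8}$, it follows that

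$$
\|\mathbb Xv\|^2\ge0.8\,n\phi\|v\|^2\qquad\text{for all }v\text{ with at most }2s\text{ nonzero entries}.
$$

Take $v=\beta^*-b$, where $b$ is supported on $S$ and $\mathbb Xb=P_S\mu$. By Assumption 3, this gives $\|(I-P_S)\mu\|^2\ge0.8\,\eta m\log p$ for every $S$, as required. The total failure probability is again at most $2Kp^{-8}$. ∎
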